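# SPLICE: Learning with Noisy Labels When the Noise Matrix Is Unknown and Singular

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-cleansing methods use the geometry of features to find wrong labels without knowing the noise rates. We determine the computational cost of this task for $K$ Gaussian classes in $\mathbb R^d$ and an arbitrary unknown noise matrix. The governing quantity is the *nullity* $r$, the number of small singular values of that matrix. For a shared unknown covariance, we learn the posterior of the observed label in time $\Lambda^{O(r+1)}$, where $\Lambda$ is polynomial in $d$, $K$, the conditioning and the inverse accuracy. No separation, anchor points or minimum class weight is needed. For unequal covariances, the time is polynomial for each fixed $r$. When the classes are nearly separable and the true label is the most likely one, the learned posterior gives a detector with F-score close to 1. Conversely, statistical query algorithms need complexity $d^{\Omega(r)}$ to exceed F-score 0.1, even when they know the noise matrix.

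## 1 Introduction

Large training sets contain wrong labels. One can either make training robust to them or remove them. FINE, by Kim et al. [1], takes the second route. It keeps the samples whose features align with the top eigenvector of a class-wise Gram matrix, and it needs no noise rates. Its analysis uses the assumptions of linear discriminant analysis (LDA) and covers two classes with a small noise ratio. Its experiments have up to 100 classes and 90% noise. This gap raises a general question: for which noise patterns can many Gaussian classes be cleansed efficiently?

Let $T_{kj}$ be the probability that class $k$ receives label $j$. Guarantees based on inverting $T$ deteriorate with its smallest singular value. However, $T$ is singular in several basic situations:

- The true label can be the most likely one while $T$ is singular. An example has rows $(.6,0,.4)$, $(0,.6,.4)$ and $(.3,.3,.4)$ (cf. [2]).
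- The data can contain clusters with no label of their own. Then $T$ has more rows than columns.
- If the labels are uninformative, $T$ has rank one. Learning the mixture then has statistical query (SQ) complexity $d^{\Omega(K)}$ [3].

We show that the exponent of the running time is set by the number of directions that $T$ loses. Our contributions are as follows.

- We give an algorithm, SPLICE, that learns the posterior of the observed label under the LDA assumption with exponent $O(r+1)$. For fixed nullity $r$, it is polynomial in both the dimension and the number of classes (Theorem 1).
- For arbitrary class covariances, we show that it runs in polynomial time for every fixed $r$ (Theorem 2).
- We derive a detector for sample selection (Corollary 1). We prove that its exponent under the LDA assumption is optimal among SQ algorithms, up to a constant factor (Theorem 3).

**Organization.** Section 2 reviews earlier work. Section 3 gives the method and its guarantees. Section 4 treats detection and the lower bound, and Section 5 concludes. The theorems are proved in the Appendix.

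## 2 Related Works

**Noise-Cleansing-based Approaches.** FINE [1] and the generative classifier of Lee et al. [4] model the features of each class as Gaussian. Neither gives an end-to-end guarantee for many overlapping classes under a general noise matrix.

**Noise Matrices.** Loss correction [5] needs $T$ or an estimate of it. Identification of $T$ has been studied under irreducibility [6], scattering [7], anchor [8] and exponential-tilt [9] conditions. These works use full-rank matrices and do not give running times polynomial in $d$ and $K$ for our problem. Lee, Gilad-Bachrach and Caruana [10] use several mixtures of the same components to find the span of the means, or to separate disjoint supports.

The closest work on singular matrices is by Diakonikolas, Ma, Ren and Tzamos [2]. They prove superpolynomial SQ hardness for three linearly separable classes and a known singular matrix. Hence linear separability alone cannot replace our Gaussian assumption.

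**Gaussian Mixtures.** General algorithms for unlabeled mixtures have exponents that grow with $K$ [11, 12, 13]. For SQ algorithms this is unavoidable even with a shared covariance [3]. Faster algorithms are known for identity covariance [14, 15], and diffusion methods handle well-conditioned covariances with an exponent that depends on $K$ [16]. We know of no earlier algorithm polynomial in $d$ and $K$ for an unknown singular $T$ and unknown covariance, even at nullity one.

**Techniques.** We borrow several ideas.

- Revealing a sample through Gaussian observations is stochastic localization [17]. Our bound on its discretization error follows [18].
- Classifying real against synthetic data through intermediate distributions comes from noise-contrastive and telescoping ratio estimation [19, 20].
- Our fitting routine is the boosting argument of multicalibration [21].
- Representing a hidden state by predictions comes from [22].
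- Interpolation at Ritz values is standard in Krylov methods [23].
- The lower bound uses the hidden-direction construction of [3] and the correlation argument of [24].

The new steps are the stability bound in terms of the nullity (Lemmas 2 and 3) and its use on spliced samples to keep errors from compounding.

## 3 Method

A sample is a pair $(x,\tilde y)\in\mathbb R^d\times[J]$. Its hidden class is $y\in[K]$, and $\Pr(\tilde y=j\mid y=k,x)=T_{kj}$. We allow $J\ne K$.

**Definition 1 (Nullity).** For $\sigma\in(0,1]$, the $\sigma$-nullity of $T$ is the number of eigenvalues of the $K\times K$ matrix $TT^\top$ that are smaller than $\sigma^2$.

**Definition 2 (Noisy Posterior).** The noisy posterior is $f(x)=(\Pr(\tilde y=j\mid x))_{j\in[J]}$.

We reveal $x$ through a path of observations $o_i=\delta x+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$. Put $S_s=\delta(o_1+\dots+o_s)$. At stage $t$, SPLICE learns a denoiser $\hat m_t\approx\mathbb E[x\mid o_1,\dots,o_t]$. It trains on paths that start as real data and are continued by the earlier denoisers. Let $v(x)=(x^\alpha)_{|\alpha|\le q}$ be the vector of monomials of degree at most $q$.

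> **Algorithm 1: SPLICE**
>
> **Input:** noisy samples, step $\delta$, length $N$, degrees $q$ and $p$.
>
> **For** $t=0,\dots,N$:
>
> 1. Generate each training path as follows. Draw a fresh $(x,\tilde y)$ and a uniform $s\in\{0,\dots,t\}$. Set $o_i=\delta x+\xi_i$ for $i\le s$, and $o_i=\delta\hat m_{i-1}+\xi_i$ for $s<i\le t$.
> 2. Use the target $Y=e_s\otimes e_{\tilde y}\otimes v(x)$. As features, use $1$ and, for each $i\le t$, the monomials of degree at most $3p$ in $(S_{i-1},o_i,\hat m_{i-1})$.
> 3. Fit a predictor $G=(G_{s,j,\alpha})$ of $Y$ with the routine FIT of Lemma 1.
> 4. Put $\hat n=\sum_jG_{t,j,0}$. Set $\hat f_t=(G_{t,j,0})_j/\hat n$ and $\hat m_t=(\sum_jG_{t,j,e_i})_{i\le d}/\hat n$.
>
> **Output:** $\hat f(x)=\hat f_N(\delta x+\xi_1,\dots,\delta x+\xi_N)$, for one fixed draw of the $\xi_i$.

Appendix A.1 specifies the parameters and the clipping of extreme values.

### 3.1 Analysis of the Learned Posterior

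**Notations.** Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\pi_k=\Pr(y=k)$. For an accuracy $\varepsilon\in(0,1]$, the bound $R$ below and a large absolute constant $C_0$, put
$$\Lambda=\lceil C_0\,dKJR/(\sigma\varepsilon)\rceil .$$
Time counts real arithmetic operations and Gaussian draws. The algorithm knows $\Lambda$ and $r$, but not $T$, $\pi$ or the Gaussians.

**Assumption 1.** Given $y=k$, we have $x\sim\mathcal N(\mu_k,\Sigma_k)$, where $|\mu_k|\le R$ and $R^{-1}I\preceq\Sigma_k\preceq RI$.

**Assumption 2 (LDA).** All $\Sigma_k$ equal one unknown matrix $\Sigma$.

**Theorem 1 (The nullity bounds the exponent).** *Suppose Assumptions 1 and 2 hold and $T$ has $\sigma$-nullity at most $r$. Using $\Lambda^{O(r+1)}$ samples and time, SPLICE returns a function $\hat f$ that can be evaluated within the same time. With probability at least $0.9$,*
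$$\mathbb E_x\|\hat f(x)-f(x)\|_1\le\varepsilon .$$

**Theorem 2 (Arbitrary covariances).** *Without Assumption 2, the same conclusion holds with $\Lambda^{c(r)}$ samples and time, where $c(r)$ depends only on $r$.*

For example, suppose $J$ classes have a well-conditioned noise matrix, and $r$ further clusters receive labels from arbitrary distributions. Then the exponent depends on $r$ and not on $J$.

**Why Degree $r$ Suffices.** Let $c\in\mathbb R^K$ be a signed vector of class weights. The labels reveal $T^\top c$, which misses an $r$-dimensional subspace. Let $D$ be a real diagonal matrix. If $c,Dc,\dots,D^rc$ all lie near that subspace, they nearly satisfy a monic recurrence of order $r$ with real roots. Interpolation at these roots then controls $T^\top\varphi(D)c$ for every smooth $\varphi$. Bayes' rule multiplies weights by a diagonal exponential. So an error that is small in the labeled moments of degree $r$ stays small after a long run of updates.

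**Why We Splice.** Fitting each stage to the output of the previous stage could multiply the error at every step. For spliced paths, the conditional mean of the target satisfies a linear system exactly, whatever the earlier denoisers are. This system is unknown, but FIT nearly satisfies all such systems at once. Earlier denoisers affect only its conditioning. As a result, the failure probabilities of the stages add.

## 4 Application to Noise Cleansing

### 4.1 Sample Selection

Let $J=K$. Say that $T$ has *margin* $\gamma>0$ if $T_{kk}\ge T_{kj}+\gamma$ for all $j\ne k$. This allows noise rates far above one half. Let $e^*=\min_h\Pr(h(x)\ne y)$ be the clean Bayes error. As in [1], clean samples are the positive class, so the population F-score of a detector is
$$\frac{2\Pr(\text{accepted and clean})}{\Pr(\text{accepted})+\Pr(\text{clean})}.$$

**Corollary 1.** *Suppose $T$ has margin $\gamma$, and let $\hat f$ satisfy the conclusion of Theorem 1 or 2. Put $\hat h=\arg\max_j\hat f_j$. Then $\Pr(\hat h(x)\ne y)\le(e^*+\varepsilon)/\gamma$. The detector that accepts when $\tilde y=\hat h(x)$ has F-score at least $1-(e^*+\varepsilon)/\gamma^2$.*

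*Proof.* Every classifier $h$ satisfies $\mathbb Ef_{h(x)}(x)=\mathbb ET_{y,h(x)}$, and $\hat h$ maximizes this quantity up to $\varepsilon$. Comparing with the clean Bayes classifier $h^*$ gives
$$\gamma\Pr(\hat h\ne y)\le\mathbb E[T_{yy}-T_{y,\hat h}]\le\mathbb E[T_{yy}-T_{y,h^*}]+\varepsilon\le e^*+\varepsilon .$$
The detector errs only when $\hat h\ne y$. One minus its F-score is at most its error probability divided by $\Pr(\text{clean})\ge\gamma$. ∎

To cleanse a training set, split it in two and apply the detector trained on each half to the other.

### 4.2 Optimality of the Exponent

An SQ algorithm adaptively asks for expectations $\mathbb E\phi(x,\tilde y)$ with $|\phi|\le1$. Each answer is accurate up to a given tolerance. SPLICE is such an algorithm: it uses the data only through means of variables with bounded second moments, and these can be truncated.

**Theorem 3 (Matching lower bound).** *For every sufficiently large $r$, put $K=J=r+3$. There are weights $\pi$, a bound $R$, and a matrix $T$ of rank $K-r$ and margin $\gamma>0$, all depending only on $r$, with the following property.*

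*For all large $d$, there is a family of instances with these parameters that satisfy Assumptions 1 and 2 and have $e^*\le\gamma^2/200$. Consider any SQ algorithm making at most $e^{\sqrt d/10}$ queries of tolerance $d^{-r/8}$. For some instance and some valid answers, its detector has F-score at most $0.1$ with probability at least $0.9$.*

On these instances SPLICE reaches F-score $0.99$ in time $d^{O(r)}$ for large $d$. The worst-case SQ exponent is therefore $\Theta(r)$, whether or not $T$ is known. All population class-wise Gram matrices of these instances are equal, so they carry no information for FINE.

## 5 Conclusion

For Gaussian classes with a shared covariance, the nullity of the noise matrix determines the worst-case SQ exponent of noise cleansing. For arbitrary covariances, bounded nullity suffices for polynomial time.

The results have limits. The exponents are large, and we report no experiments. The features are given, the noise depends only on the class, and the time is polynomial in $R$ rather than in $\log R$. We do not know whether $c(r)=O(r)$ holds in Theorem 2.

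## References

[1] T. Kim, J. Ko, S. Cho, J. Choi, S.-Y. Yun. FINE samples for learning with noisy labels. NeurIPS 2021.

[2] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

[3] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[4] K. Lee et al. Robust inference via generative classifiers for handling noisy labels. ICML 2019.

[5] G. Patrini et al. Making deep neural networks robust to label noise: a loss correction approach. CVPR 2017.

[6] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. JMLR 2019.

[7] X. Li et al. Provably end-to-end label-noise learning without anchor points. ICML 2021.

[8] R. Bonnet-Guerrini et al. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

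[9] Q. Zhang, Q. Tian, P. Li. Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

[10] J. Lee, R. Gilad-Bachrach, R. Caruana. Using multiple samples to learn mixture models. NIPS 2013.

[11] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.

[12] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.

[13] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

[14] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. 2024.

[15] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

[16] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. 2024.

[17] A. Montanari. Sampling, diffusions, and stochastic localization. 2023.

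[18] G. Reeves, H. Pfister. Information-theoretic proofs for diffusion sampling. 2025.

[19] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation. AISTATS 2010.

[20] B. Rhodes, K. Xu, M. Gutmann. Telescoping density-ratio estimation. NeurIPS 2020.

[21] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.

[22] M. Littman, R. Sutton, S. Singh. Predictive representations of state. NIPS 2001.

[23] Y. Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. SIAM J. Numer. Anal. 1992.

[24] V. Feldman et al. Statistical algorithms and a lower bound for detecting planted cliques. JACM 2017.

[25] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 2005.

[26] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 2001.

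[27] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A. Theoretical Guarantees for SPLICE

### A.1 Preliminaries

**Cited Results.**

- **(F1)** [25] Let $\mathbb E|x|^2<\infty$, let $g$ be an independent standard Gaussian vector, and put $z_u=\sqrt u\,x+g$. Then $\mathrm{mmse}(u)=\mathbb E|x-\mathbb E[x\mid z_u]|^2$ is nonincreasing, and $I(x;z_\tau)=\frac12\int_0^\tau\mathrm{mmse}(u)\,du$.
- **(F2)** [26] For a standard Gaussian vector $g$ and a nonzero polynomial $h$ of degree at most $m$, we have $\Pr(|h(g)|\le\theta(\mathbb Eh(g)^2)^{1/2})=O(m\theta^{1/m})$.
- **(F3)** (Łojasiewicz [27]) Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. Then $|\phi|\ge c|\psi|^a$ for some $a,c>0$.

**Conventions.** We may assume $1\le r\le K$. Products and functions of vectors in $\mathbb R^K$ are taken coordinatewise. Let $T_k\in\mathbb R^J$ be row $k$ of $T$. Let $\Pi$ project onto the span of the eigenvectors counted in Definition 1. Then
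$$\operatorname{rank}\Pi\le r,\qquad I-\Pi=WT^\top\ \text{ for some }\|W\|\le1/\sigma,\qquad\|T\|\le\sqrt K. \tag{1}$$

Set $\delta=\Lambda^{-12}$, $N=\Lambda^{29}$, $\tau_s=s\delta^2$ and $\tau=\tau_N=\Lambda^5$. In Step 4, project $\hat f_t$ onto the simplex and $\hat m_t$ onto the ball of radius $\Lambda^9$. Use fixed default values if $\hat n\le0$.

**Paths.** Let $P$ be the law of a real path, and $P_k$ its law given $y=k$. Let $Q$ be the law with transitions $o_s\sim\mathcal N(\delta\hat m_{s-1},I)$. We use the same letters for their densities. Given $y=k$ and $o_{\le s}$, the vector $x$ is Gaussian with covariance and mean
$$C_{k,s}=(\Sigma_k^{-1}+\tau_sI)^{-1},\qquad m_{k,s}=C_{k,s}(S_s+\Sigma_k^{-1}\mu_k).$$
Define $\lambda_s\in\mathbb R^K$ by
$$\lambda_{k,s}=\log\frac{P_k(o_s\mid o_{<s})}{Q(o_s\mid o_{<s})}
=\log\frac{\mathcal N(o_s;\delta m_{k,s-1},I+\delta^2C_{k,s-1})}{\mathcal N(o_s;\delta\hat m_{s-1},I)}. \tag{2}$$
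This is a quadratic polynomial in $(\mu_k,S_{s-1},o_s,\hat m_{s-1})$. Its coefficients have size at most $\Lambda^{O(1)}$ and depend on $k$ only through $\Sigma_k$.

A path is **typical** if $|o_s|\le\Lambda$ and $|S_s|\le\Lambda^8$ at all its times. Since $\mathbb E|x|^2\le\Lambda^2$, Markov's inequality, Doob's inequality and the Gaussian tail bound show that a real path is typical with probability at least $1-3\Lambda^{-2}$. On a typical path, $|m_{k,s}|\le\Lambda^9$, and
$$|\lambda_{k,s}|\le\delta^2dR+2\delta^2R\Lambda^2+2\delta\Lambda^{10}+\delta^2\Lambda^{18}\le1/\Lambda. \tag{3}$$
A typical path is **tame** if $\exp(\lambda_{k,i+1}+\dots+\lambda_{k,s})\le\Lambda^{61}$ for all $k$ and all of its times $i<s$.

**The Spliced Target.** Fix a stage $t$, and let $\nu$ be the law of a spliced path $\omega$. Then $\nu\ge P/(t+1)$. Define
$$w_s=\pi e^{\lambda_1+\dots+\lambda_s},\qquad\rho_s=\sum_kw_{k,s}=\frac{P(o_{\le s})}{Q(o_{\le s})},\qquad Z=\sum_{s\le t}\rho_s,$$
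$$O_sc=\sum_kc_k\,T_k\otimes n_{k,s},\qquad n_{k,s}=\mathbb E[v(x)\mid y=k,o_{\le s}].$$
The joint density of $(s,k,\omega)$ is $Q(\omega)w_{k,s}/(t+1)$. Given the real prefix, the synthetic suffix is independent of $(x,y,\tilde y)$. Hence block $s$ of $F=\mathbb E[Y\mid\omega]$ is
$$F_s=\frac{O_sw_s}{Z}=\frac{\rho_s}{Z}\,\mathbb E_P[e_{\tilde y}\otimes v(x)\mid o_{\le s}]. \tag{4}$$
For $z=(z_{s,j,\alpha})$, put $\kappa(z)=\sum_jz_{0,j,0}$. Thus $\kappa(F)=1/Z$.

On typical paths, $F$ lies in the convex set
$$\mathcal C=\Big\{z:\ \sum_{s,j}z_{s,j,0}=1,\ |z|\le\Lambda^{10q}\Big\}.$$
On other paths, the algorithm sets all features to zero and replaces $Y$ by a fixed point of $\mathcal C$.

For each stage we will prove
$$P\big(\omega\text{ is tame and }|G-F|>\Lambda^{-100}\big)\le\Lambda^{-100}. \tag{$\star$}$$

### A.2 Proof of Theorem 1

**Lemma 1 (FIT).** *Let $Y\in\mathbb R^n$ satisfy $\mathbb E|Y|^2\le a^2$, where $a\ge1$. Suppose $F=\mathbb E[Y\mid\omega]$ lies in a known closed convex set $\mathcal C$ inside the ball of radius $a$, with an efficient projection. Let $\psi_1,\dots,\psi_\ell$ be features bounded by $a$.*

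*In time $\mathrm{poly}(n,\ell,a,1/\eta)$, one can find a $\mathcal C$-valued function $G$ of the features such that, with probability at least $1-\eta$,*
$$\mathbb E|DG|^2\le\mathbb E|DF|^2+\eta$$
*holds simultaneously for all matrix functions $D=\sum_i\psi_iD_i$ with $\|D_i\|\le a$.*

*Proof.* Put $\theta=\eta/(2\ell^2n^2a^2)$, and start from a constant $G\in\mathcal C$. Consider the tests $h=\pm\psi_i\psi_jG_ve_u$, which satisfy $|h|\le a^3$. Using fresh samples, estimate each correlation $\mathbb E\langle Y-G,h\rangle=\mathbb E\langle F-G,h\rangle$ within $\theta/4$.

If some estimate exceeds $3\theta/4$, replace $G$ by the projection of $G+\theta h/(2a^6)$ onto $\mathcal C$. This lowers $\mathbb E|F-G|^2$ by at least $\theta^2/(4a^6)$. So there are at most $16a^8/\theta^2$ updates. Chebyshev's inequality and a union bound give the sample bound. To evaluate $G$, replay the updates.

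At termination, every correlation is at most $\theta$. By convexity,
$$\mathbb E|DG|^2-\mathbb E|DF|^2\le2\,\mathbb E\langle G-F,D^\top DG\rangle .$$
The vector $D^\top DG$ is a combination of $\ell^2n^2$ tests with coefficients at most $a^2$. So the right side is at most $\eta$. ∎

**Lemma 2 (Interpolation across the null space).** *Let $\lambda\in[-L,L]^K$ with $L\ge1$. Let $\varphi$ be smooth, with $|\varphi^{(j)}|\le M$ on $[\min\lambda,\max\lambda]$ for $0\le j\le r$. Then, for all $c\in\mathbb R^K$,*
$$|T^\top(\varphi(\lambda)c)|\le M\Lambda^2(2L)^r\max_{0\le j\le r}|T^\top(\lambda^jc)|.$$

*Proof.* Call the maximum $E$. Let $D=\operatorname{diag}\lambda$, and let $A$ be the restriction of $\Pi D\Pi$ to the range of $\Pi$. Its eigenvalues $\theta_1,\dots,\theta_b$, where $b\le r$, lie in $[\min\lambda,\max\lambda]$. Put $\chi_i(z)=\prod_{l\le i}(z-\theta_l)$ and $u_i=\chi_i(D)c$. Expanding $\chi_i$ and using (1) gives
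$$|T^\top u_i|\le(2L)^iE,\qquad|(I-\Pi)u_i|\le(2L)^iE/\sigma .$$
We also have
$$\Pi u_{i+1}=(A-\theta_{i+1})\Pi u_i+\Pi D(I-\Pi)u_i .$$
Unroll this recurrence. The leading term $\chi_b(A)\Pi c$ vanishes by the Cayley–Hamilton theorem. Each of the other $b$ terms has norm at most $(2L)^bE/\sigma$. Hence $|u_b|\le(r+1)(2L)^rE/\sigma$.

Newton's interpolation formula, with repeated nodes allowed, gives
$$\varphi(\lambda)c=\sum_{i<b}\varphi[\theta_1,\dots,\theta_{i+1}]\,u_i+\varphi[\theta_1,\dots,\theta_b,\lambda]\,u_b .$$
Every divided difference here is at most $M$ in absolute value. Applying $T^\top$ yields the bound $M(2L)^rE\,(r+(r+1)\sqrt K/\sigma)$. The last factor is at most $\Lambda^2$. ∎

Now take $q=r$ and define the constant matrix $O$ by
$$Oc=\sum_kc_k\,T_k\otimes v(\mu_k).$$
Call $g\in\mathbb R^K$ **$\Gamma$-admissible** if $|O(gc)|\le\Gamma|Oc|$ for all $c$. Write $[g]=O\operatorname{diag}(g)O^+$, where $O^+$ is the pseudoinverse. An admissible vector preserves $\ker O$. Therefore
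$$[g]O=O\operatorname{diag}(g),\qquad[g][g']=[gg'],\qquad\|[g]\|\le\Gamma. \tag{5}$$
These facts need no lower bound on the singular values of $O$. This is why the classes need not be separated.

**Lemma 3 (Stable multiplication).**

*(i) If $m\ge r$ and $|\beta|\le m$, then $\mu^\beta=(\mu_k^\beta)_k$ is $(m\Lambda)^{O(m)}$-admissible.*

*(ii) Let $\lambda_k=h(\mu_k)$, where $h$ is quadratic with coefficients at most $\Lambda^{O(1)}$. For $\varphi$ and $M$ as in Lemma 2, $\varphi(\lambda)$ is $M\Lambda^{O(r)}$-admissible.*

*Proof.* Write $z^\beta=z_{i_1}\cdots z_{i_n}$. For independent uniform signs $s_l$, polarization gives
$$z^\beta=\frac{n^n}{n!}\,\mathbb E\big[s_1\cdots s_n\langle u,z\rangle^n\big],\qquad u=\frac1n\sum_ls_le_{i_l}.$$
Apply Lemma 2 with $\lambda_k=\langle u,\mu_k\rangle$, $L=R$, $\varphi(z)=z^n$ and $M=n!R^n$. Since $\|u\|_1\le1$, the maximum in that lemma is at most $|Oc|$. Thus
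$$|T^\top(\mu^\beta c)|\le(nR)^n\Lambda^2(2R)^r|Oc|. \tag{6}$$
The vector $O(\mu^\beta c)$ has at most $(d+1)^r$ blocks, each of the form $T^\top(\mu^{\alpha+\beta}c)$. This proves (i).

For (ii), apply Lemma 2 to each $\mu^\alpha c$ with $|\alpha|\le r$, taking $L=\Lambda^{O(1)}$. For $j\le r$, the vector $T^\top(\lambda^j\mu^\alpha c)$ is a combination of vectors $T^\top(\mu^\beta c)$ with $|\beta|\le3r$. The absolute values of its coefficients sum to at most $\Lambda^{O(r)}$. Now use (6). ∎

**Lemma 4 (One stage).** *Under Assumption 2, take $q=r$ and $p=Cr$ for a large absolute constant $C$. Run FIT with $\eta=\Lambda^{-2p}$ and a suitable $a=\Lambda^{O(p)}$. If FIT succeeds, then $(\star)$ holds, whatever the earlier denoisers are.*

*Proof.* Exponents written $O(r)$ below do not depend on $p$.

*Step 1: change of variables.* Given $y=k$ and $o_{\le s}$, we have $x=b+B\mu_k+g$. Here $b=C_sS_s$, $B=(I+\tau_s\Sigma)^{-1}$ and the law $\mathcal N(0,C_s)$ of $g$ do not depend on $k$. On polynomials of degree at most $r$, the map $h\mapsto\mathbb Eh(b+B\,\cdot+g)$ has inverse
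$$h\mapsto\mathbb Eh\big(B^{-1}(\cdot-b+\mathrm ig)\big).$$
Indeed, all moments of positive degree of $g+\mathrm ig'$ vanish when $g'$ is an independent copy of $g$.

Thus $n_{k,s}=H_sv(\mu_k)$. The entries of $H_s$ and $H_s^{-1}$ are polynomials in $S_s$ of degree at most $r$, with coefficients at most $\Lambda^{O(r)}$. Put $A_s=I\otimes H_s^{-1}$. By (4), $A_sF_s=Ow_s/Z$.

*Step 2: an exact linear system.* On typical paths, define
$$(Dz)_0=A_0z_0-\kappa(z)O\pi,\qquad(Dz)_s=A_sz_s-[e^{\lambda_s}]A_{s-1}z_{s-1}\quad(1\le s\le t).$$
Set $D=0$ on other paths. By Lemma 3(ii) and (5), $DF=0$.

Let $\tilde D$ be obtained by replacing the exponential with its Taylor polynomial of degree $p-1$. On $[-1/\Lambda,1/\Lambda]$, the remainder and its first $r$ derivatives are at most $3\Lambda^{r-p}$. So (3) and Lemma 3(ii) give $\|D-\tilde D\|\le\Lambda^{O(r)-p}$.

By (2), Lemma 3(i) and the linearity of $g\mapsto[g]$, the matrix $\tilde D$ is a combination of the features with coefficients of norm at most $\Lambda^{O(p)}$. Apply Lemma 1 to $\tilde D$. Since $|F|,|G|\le\Lambda^{10r}$ and $P\le(N+1)\nu$, we obtain
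$$\mathbb E_P|DG|^2\le\Lambda^{O(r)-2p}. \tag{7}$$

*Step 3: conditioning.* Unrolling the definition of $D$ and using (5) gives
$$A_sG_s=\kappa(G)\,Ow_s+(DG)_s+\sum_{i<s}\big[e^{\lambda_{i+1}+\dots+\lambda_s}\big](DG)_i .$$
Each exponent is a single quadratic in $\mu_k$ with coefficients at most $\Lambda^{O(1)}$. On a tame path, all derivatives of $\exp$ are at most $\Lambda^{61}$ on the interval spanned by its values. Lemma 3(ii) therefore bounds each bracket by $\Lambda^{O(r)}$. Applying $A_s^{-1}$, we get
$$|G-\kappa(G)ZF|\le\Lambda^{O(r)}|DG|.$$
The coordinates with $\alpha=0$ sum to one in both $G$ and $F$. Hence $|1-\kappa(G)Z|\le\Lambda^{O(r)}|DG|$, and so $|G-F|\le\Lambda^{O(r)}|DG|$. For large $C$, (7) and Markov's inequality give $(\star)$. ∎

#### A.2.1 Completing the Proof of Theorem 1

There are $\Lambda^{O(p)}$ features. Along a path, the denoisers are evaluated in order, once each. So training and evaluation take time $\Lambda^{O(p)}$. With probability at least $1-(N+1)\eta$, every call to FIT succeeds. Fix such an outcome. The rest of the proof uses only $(\star)$ and Assumption 1.

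*Most paths are tame until a denoiser fails.* Let $m_s=\mathbb E_P[x\mid o_{\le s}]$. Put $m_s^\circ=\hat m_s$ if $|\hat m_s-m_s|\le\Lambda^{-5}$, and $m_s^\circ=m_s$ otherwise. Let $Q^\circ$ be the path law with transitions $\mathcal N(\delta m_s^\circ,I)$. Expanding the Gaussian log-densities and using (F1),
$$\mathrm{KL}(P\|Q^\circ)=\frac{\delta^2}2\sum_{s<N}\mathbb E|x-m_s^\circ|^2-I(x;o_{\le N})\le\frac{\delta^2}2\mathbb E|x|^2+\frac\tau2\Lambda^{-10}\le\Lambda^{-4}.$$
So $P$ and $Q^\circ$ are within $\Lambda^{-2}$ in total variation.

Under $Q^\circ$, each ratio
$$P_k(o_{i+1},\dots,o_s\mid o_{\le i})\,/\,Q^\circ(o_{i+1},\dots,o_s\mid o_{\le i})$$
has mean one. Let $\mathcal E$ be the event that the full path is typical and all these ratios are at most $\Lambda^{61}$. Then
$$P(\mathcal E^c)\le3\Lambda^{-2}+KN^2\Lambda^{-61}+\Lambda^{-2}\le5\Lambda^{-2}.$$

Let $f_t=\mathbb E_P[e_{\tilde y}\mid o_{\le t}]$. Call stage $t$ *accurate* on a path if $|\hat m_t-m_t|$ and $|\hat f_t-f_t|$ are both at most $\Lambda^{-5}$. On $\mathcal E$, if all stages before $t$ are accurate, then $Q$ and $Q^\circ$ have the same transitions along the path through time $t$. So $o_{\le t}$ is tame.

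*Failure probabilities add.* For $s\le t$ we have $\mathbb E_P[\rho_s/\rho_t]=1$. Hence $\rho_t/Z\ge\Lambda^{-61}$ except with probability $(N+1)\Lambda^{-61}$. If this bound holds on a typical path and $|G-F|\le\Lambda^{-100}$, then (4) and $|m_t|\le\Lambda^9$ show that stage $t$ is accurate. Summing over the first inaccurate stage,
$$P(\text{some stage is inaccurate})\le5\Lambda^{-2}+(N+1)\big((N+1)\Lambda^{-61}+\Lambda^{-100}\big)=O(\Lambda^{-2}).$$
Therefore $\mathbb E\|\hat f_N-f_N\|_1=O(\Lambda^{-2})$.

*Returning to $x$.* We have $x-S_N/\tau\sim\mathcal N(0,I/\tau)$. Conditioning does not increase differential entropy, so
$$I(y;x\mid o_{\le N})\le\sum_k\frac{\pi_k}2\log\det(I+\Sigma_k^{-1}/\tau)\le\frac{dR}{2\tau}.$$
Given $x$, the path is independent of $y$. Pinsker's inequality now gives $\mathbb E\|f_N-f(x)\|_1\le\Lambda^{-2}$.

So the error of $\hat f$, averaged over the final draw of the $\xi_i$, is $O(\Lambda^{-2})$. By Markov's inequality, it is at most $1/\Lambda\le\varepsilon$ with probability $1-O(1/\Lambda)$. ∎

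### A.3 Proof of Theorem 2

Fix $r$. We may enlarge $\Lambda$ by a factor depending on $r$. Here "poly" denotes a bound $\Lambda^{O_r(1)}$ that does not depend on $p$ or on the parameters $\theta$ and $\zeta$ below. By Section A.2.1, it suffices to prove $(\star)$ with $p$ and $q$ depending only on $r$.

Measure the distance between two Gaussians by $|m-m'|+\|C-C'\|_F$.

**Lemma 5 (Independence of moments).** *There are integers $q$ and $a$, depending only on $r$, with the following property. Take at most $r+1$ Gaussians with $|m_k|\le\Lambda^9$, $0\preceq C_k\preceq RI$ and pairwise distances at least $\varrho$, where $\varrho\le1/\Lambda$. Then their moment vectors $n_k=\mathbb E_kv(x)$ satisfy $|\sum_kc_kn_k|\ge\varrho^a|c|$ for all $c$.*

*Proof.* First work on the line, following the argument of [12]. The moments of a signed mixture of at most $r+1$ Gaussians are polynomials in its weights, means and variances. By Hilbert's basis theorem, there is a $q$ such that if the moments of degree at most $q$ vanish, then all moments vanish. The functions $e^{m_kz+C_kz^2/2}$ are linearly independent for distinct parameter pairs. So the moment vectors are dependent only if two pairs coincide. By (F3), for parameters in $[-1,1]\times[0,1]$, their least singular value is at least a constant times a fixed power of the least pairwise distance.

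In $\mathbb R^d$, apply (F2) to $\langle u,m_k-m_l\rangle$ and $u^\top(C_k-C_l)u$ for a standard Gaussian $u$. This gives a vector with $|u|\le\Lambda$ along which the projected parameters are $\Omega_r(\varrho)$-separated. Apply the one-dimensional bound to $\Lambda^{-10}\langle u,x\rangle$. Its moments are bounded linear functions of $n_k$. Since $\varrho\le1/\Lambda$, all losses are absorbed by enlarging $a$. ∎

**Lemma 6 (Hölder stability).** *There is an integer $b=b(r)$ with the following property. Let $i\le s$, and consider a typical path on which every entry of $g=e^{\lambda_{i+1}+\dots+\lambda_s}$ is at most $\Lambda^{61}$. For $\theta\le1/\Lambda$,*
$$|c|\le1,\quad|O_ic|\le\theta^b\quad\Longrightarrow\quad|O_s(gc)|\le\mathrm{poly}\cdot\theta .$$

*Proof.* Identify class $k$ with its posterior parameters $(m,C)=(m_{k,i},C_{k,i})$. Put $\tau'=\tau_s-\tau_i$, $S'=S_s-S_i$ and $C'=C(I+\tau'C)^{-1}$. The parameters at time $s$ are $(m+C'(S'-\tau'm),\,C')$. Up to a term independent of $k$,
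$$\log g_k=\langle S',m\rangle-\tfrac{\tau'}2|m|^2+\tfrac12(S'-\tau'm)^\top C'(S'-\tau'm)-\tfrac12\log\det(I+\tau'C).$$
These expressions are poly-Lipschitz in $(m,C)$. Also $|g_k-g_l|\le\Lambda^{61}|\log g_k-\log g_l|$. Hence $n_{k,i}$ and $g_kn_{k,s}$ are poly-bounded and poly-Lipschitz on the set of classes.

Set $\varrho_l=\theta^{(a+1)^l}$ for $0\le l\le r$, and $b=(a+2)(a+1)^r$. Call $k$ *heavy* if $|c_k|\ge\varrho_r$. Let $X$ be the matrix with rows $c_kn_{k,i}$. By (1), $X$ is within $\theta^b/\sigma<\varrho_r^{a+1}$ of the matrix $\Pi X$, which has rank at most $r$. By Lemma 5, there cannot be $r+1$ heavy classes that are pairwise $\varrho_r$-separated.

If no class is heavy, the claim is immediate. Otherwise, take a maximal $\varrho_r$-separated set of heavy classes as centers. There are at most $r$ of them. If they are not $\varrho_{r-1}$-separated, delete one center from a close pair, then test at scale $\varrho_{r-2}$, and so on. This stops at some $0\le l<r$. The remaining centers are $\varrho_l$-separated, and every heavy class is within $2\varrho_{l+1}$ of one of them.

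Assign each heavy class to such a center $j$, and let $z_j=\sum c_kT_k$ over the classes assigned to $j$. Then
$$\Big|\sum_jz_j\otimes n_{j,i}\Big|\le|O_ic|+\mathrm{poly}\cdot\varrho_{l+1}\le\mathrm{poly}\cdot\varrho_{l+1}.$$
Lemma 5 gives $|z_j|\le\mathrm{poly}\cdot\varrho_{l+1}/\varrho_l^a\le\mathrm{poly}\cdot\theta$. Finally, $O_s(gc)$ is within $\mathrm{poly}\cdot\varrho_{l+1}$ of $\sum_jz_j\otimes g_jn_{j,s}$. ∎

*Proof of Theorem 2.* Take $q\ge1$ from Lemma 5. Let $\zeta$ be a small power of $1/\Lambda$, chosen below.

*A rational lift.* For a block $z$, write $z^0\in\mathbb R^J$ for its part with $\alpha=0$. Define the linear map
$$L_sz=Wz^0+\arg\min_{n\in\operatorname{range}\Pi}\big(|O_s(Wz^0+n)-z|^2+\zeta^2|n|^2\big).$$
If $z=O_su$ with $|u|\le1$, then comparison with $n=\Pi u$ gives
$$|L_sz|\le2,\qquad|O_sL_sz-z|\le\zeta. \tag{8}$$
For $|S_s|\le\Lambda^8$ we have $\|L_s\|\le\mathrm{poly}/\zeta$.

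The minimization has at most $r$ variables, and $O_s$ has degree at most $q$ in $S_s$. By Cramer's rule, there is a positive polynomial $\Delta_s(S_s)$ such that $\Delta_s$ and $\Delta_sL_s$ have degree $O_r(1)$. Scale $\Delta_s$ to have maximum 1 on $|S_s|\le\Lambda^8$, and take $\Delta_0=1$.

For polynomials of bounded degree, the coefficient norm, the supremum on this ball, and the $L^2$ norm under the law of $S_s$ given $y=k$ are equivalent up to poly factors. Here $s\ge1$, so this law is Gaussian with poly-bounded parameters and covariance at least $\delta^2I$. Hence the coefficients of $\Delta_sL_s$ are at most $\mathrm{poly}/\zeta$. By (F2), all $\Delta_s$ are at least $1/\mathrm{poly}$, except with $P$-probability $\Lambda^{-101}$.

*Four families of equations.* On typical paths, the following linear maps of $z$ have the stated size at $z=F$. This follows from (4), (8) and, for the last row, (3) and Lemma 6.

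| Map | Norm at $F$ is at most |
|---|---|
| $z_0-\kappa(z)O_0\pi$ | $0$ |
| $\Delta_sL_sz_s$ | $2$ |
| $\Delta_s(O_sL_sz_s-z_s)$ | $\zeta$ |
| $\Delta_{s-1}\big(z_s-O_s(e^{\lambda_s}L_{s-1}z_{s-1})\big)$ | $\mathrm{poly}\cdot\zeta^{1/b}$ |

Choose $p$ larger than the degree of $O_s\Delta_{s-1}L_{s-1}$, and with $\Lambda^{-p}\le\zeta^2$. Replacing the exponential by its Taylor polynomial of degree $p-1$ changes the last map by at most $\mathrm{poly}\cdot\zeta$ on $\mathcal C$. All four maps are then combinations of the features with coefficients at most $\Lambda^{O(p)}$.

Apply Lemma 1 to each map with $\eta=\Lambda^{-2p}$, and use $P\le(N+1)\nu$ and Markov's inequality. Put $u_s=L_sG_s$, $c_0=u_0-\kappa(G)\pi$ and $c_s=u_s-e^{\lambda_s}u_{s-1}$. Outside a set of $P$-probability $\Lambda^{-100}$, every typical path satisfies, for all $s\le t$,
$$|c_s|\le\mathrm{poly},\qquad|O_sc_s|\le\mathrm{poly}\cdot\zeta^{1/b},\qquad|O_su_s-G_s|\le\mathrm{poly}\cdot\zeta .$$

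*Conclusion.* We have
$$u_s-\kappa(G)w_s=\sum_{i\le s}e^{\lambda_{i+1}+\dots+\lambda_s}c_i .$$
On a tame path, apply Lemma 6 to each $c_i/\mathrm{poly}$ with $\theta=\zeta^{1/b^2}$. This gives $|G-\kappa(G)ZF|\le\mathrm{poly}\cdot\zeta^{1/b^2}$. The normalization in Step 3 of Lemma 4 gives the same type of bound for $|G-F|$. Taking $\zeta=\Lambda^{-C(r)}$ with $C(r)$ large proves $(\star)$, with $p$ depending only on $r$. ∎

### A.4 Proof of Theorem 3

*The noise matrix.* Let $z_k$ and $\pi_k>0$ be the nodes and weights of the $K$-point Gauss–Hermite rule. It integrates polynomials of degree at most $2K-1$ exactly against $\mathcal N(0,1)$. Define
$$V=\{(\pi_kh(z_k))_k:\ \deg h\le r\}\subset\mathbb R^K .$$
Then $V^\perp$ has dimension 2, and every nonzero vector of $V$ has at least three nonzero coordinates. So the projections $u_k$ of the basis vectors $e_k$ onto $V^\perp$ are nonzero and pairwise nonparallel. Put $b_j=u_j/|u_j|$ and $\bar b=\frac1K\sum_jb_j$, and define
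$$T_{kj}=\frac1K\Big(1+\frac12\langle e_k,\,b_j-\bar b\rangle\Big).$$
The entries lie in $[0,2/K]$, and each row sums to one. Since $\langle e_k,b_j\rangle=|u_k|\langle b_k,b_j\rangle$, row $k$ has its unique maximum at $j=k$. So $T$ has a positive margin $\gamma$. Its column space is $\operatorname{span}(\mathbf 1)\oplus V^\perp$, so its rank is $3=K-r$. For every label $j$ and every $h$ of degree at most $r$,
$$\sum_k\pi_kT_{kj}h(z_k)=\frac1K\,\mathbb E_{\mathcal N(0,1)}h. \tag{9}$$

*The instances.* For a unit vector $v$, let class $k$ have law
$$\mathcal N\big(\sqrt{1-s^2}\,z_kv,\ I-(1-s^2)vv^\top\big).$$
Choose $s>0$, depending only on $r$, so small that $e^*\le\gamma^2/200$. Assumptions 1 and 2 then hold with $R$ depending only on $r$.

Two random unit vectors have inner product above $d^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt d/2}$. So there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with all pairwise inner products at most $d^{-1/4}$ in absolute value. These directions index the family.

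*Few directions affect a query.* Let $D_0$ be the law with $x\sim\mathcal N(0,I)$ and an independent uniform label. Let $h_i$ be the orthonormal Hermite polynomials. Under class $k$, the mean of $h_i(\langle v,x\rangle)$ is $(1-s^2)^{i/2}h_i(z_k)$. By (9), instance $v$ has density $1+\Phi_v$ with respect to $D_0$, where
$$\Phi_v(x,j)=\sum_{i>r}a_{ji}\,h_i(\langle v,x\rangle).$$
The quantity $\chi=\mathbb E_{D_0}\Phi_v^2$ is finite and depends only on $r$. For distinct $v,v'\in\mathcal V$,
$$|\mathbb E_{D_0}\Phi_v\Phi_{v'}|=\Big|\frac1K\sum_j\sum_{i>r}a_{ji}^2\langle v,v'\rangle^i\Big|\le\chi d^{-(r+1)/4}.$$
Put $\theta=d^{-r/8}$. Suppose that, for $n$ directions, the mean of a query differs from its $D_0$-mean by more than $\theta$. Cauchy–Schwarz, applied to a signed sum of the corresponding $\Phi_v$, gives
$$n^2\theta^2\le n\chi+n^2\chi d^{-(r+1)/4}.$$
Hence $n\le2\chi/\theta^2$ for large $d$.

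Fix the algorithm's randomness and answer every query according to $D_0$. These answers are valid for all but an $o(1)$ fraction of $\mathcal V$. They produce one detector $A(x,j)\in[0,1]$, which does not depend on $v$.

*Its F-score.* Let $A_j=\mathbb E_{\mathcal N(0,I)}A(x,j)$. Apply the same counting argument to each single class, now with no matched moments and with $\theta=d^{-1/10}$. For all but $O_r(d^{1/5})$ directions, the mean of every $A(\cdot,j)$ under every class is $A_j+o(1)$. For those directions,
$$\Pr(\text{accepted})=\frac1K\sum_jA_j+o(1),\qquad\Pr(\text{accepted and clean})\le\frac{2\max_k\pi_k}K\sum_jA_j+o(1).$$
Since $\Pr(\text{clean})\ge1/K$, the F-score is at most $4\max_k\pi_k+o(1)$.

The Gauss–Hermite measures converge weakly to $\mathcal N(0,1)$, which has no atoms. So $\max_k\pi_k\le1/50$ for large $r$, and the F-score is at most $0.1$ for large $d$. This holds for a $1-o(1)$ fraction of $\mathcal V$. Averaging over the algorithm's randomness gives one direction on which it fails with probability at least $0.9$. ∎
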